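\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\LV}{\mathcal{L}\mathbf{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Ud}{\mathbf{U}_{0,T}}
\newcommand{\Jd}{\mathbf{J}_{0,T}}
\newcommand{\Xd}{\mathbf{X}_{1,T}}
\newcommand{\Jt}{\tilde{\mathbf{J}}_{0,T}}
\newcommand{\Xt}{\tilde{\mathbf{X}}_{1,T}}

\title{A Short Proof of an Incremental ISS Certificate for Unknown Polynomial Systems, Using One Noise-Free Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

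\begin{abstract}
Incremental input-to-state stability ($\delta$-ISS) bounds the distance between two solutions in terms of the distances between their initial states and between their inputs. For unknown continuous-time polynomial systems with a constant input matrix and a known dictionary of monomials, Zaker, Angeli, and Lavaei proved that five conditions on two noise-free trajectories yield a $\delta$-ISS controller and a quadratic $\delta$-ISS Lyapunov function. We give a short, self-contained proof of their theorem, with the same controller and the same constants. One multiplication of the data equation shows that the closed loop is linear, as in data-driven nonlinearity cancellation, and one completed square gives the Lyapunov inequality. The proof needs no auxiliary lemma, and it uses only one of the two trajectories and three of the five conditions. Two case studies illustrate the argument.
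\end{abstract}

\section{Introduction}\label{sec:intro}
Many questions in nonlinear control concern the distance between two motions of a system. Synchronization~\cite{stan} and the construction of symbolic models~\cite{pola} are typical examples. Incremental input-to-state stability ($\delta$-ISS) quantifies this distance, and it can be certified by a Lyapunov function of a pair of states~\cite{angeli}. When the vector field is unknown, a \emph{direct} data-driven design seeks this function, together with a controller, from measurements and without first identifying a model.

Zaker, Angeli, and Lavaei~\cite[Theorem~3.5]{zaker} obtained such a design for polynomial systems. Since $\delta$-ISS compares two solutions, they run two experiments and describe each solution through its own data set. Their proof establishes a representation lemma for each of the two nonlinear closed loops, and then carries both representations through the Lie derivative of the Lyapunov function. We show that this construction can be removed. The conditions on the first data set already determine the closed-loop vector field at \emph{every} state, and that vector field is linear.

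\textbf{Related Literature.} The idea of describing a closed loop by multiplying the data equation by a decision matrix is due to De Persis and Tesi~\cite{formulas}. Its polynomial version~\cite{guo} underlies the representation lemma in~\cite{zaker}. The closest precedent for our argument is the work of De Persis, Rotulo, and Tesi~\cite[Theorem~1 and Section~V-A]{cancel}, who use one data set to design a feedback that cancels all nonlinearities and stabilizes the origin. The first step of our proof is their mechanism, which we recognize in the differently parametrized conditions of~\cite{zaker}. The second step is the classical completion of squares for linear systems with inputs; see, \emph{e.g.,}~\cite{boyd}.

Other incremental properties have also been enforced from data. Contraction is obtained from a single data set in~\cite{hu}, and incremental passivity is obtained by eliminating nonlinearities in~\cite{liu}. The recent work~\cite{sangeerth} establishes $\delta$-ISS on a compact set, with high probability, from a Gaussian process model and a known input matrix. These results concern different design conditions, and we know of no proof of \cite[Theorem~3.5]{zaker} other than the original one.

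\textbf{Core Contributions.} We prove \cite[Theorem~3.5]{zaker} in full, under its standing assumptions: a constant input matrix, a known dictionary of monomials, and exact samples of the input, the state, and its derivative. The Lyapunov inequality follows from the two computations \eqref{eq:key} and \eqref{eq:square} below, which replace both the representation lemma and the main proof in~\cite{zaker}. The argument shows that the second experiment and its two conditions can be deleted from the theorem, and it invokes no rank hypothesis. We also derive the estimate on solutions directly, so no cited result enters the proof. The tools are standard; the contribution is the reduction that makes them sufficient.

\textbf{Organization.} Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} proves the one-trajectory theorem and recovers the original statement from it. Section~\ref{sec:4} contains the case studies, and Section~\ref{sec:5} closes the paper.

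\section{Problem Description}\label{sec:2}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the matrix norm it induces, and $|v|_\infty$ for the essential supremum of $|v(t)|$ over $t\ge0$. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$ to extreme eigenvalues, and $I_n$ to the identity. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their standard meaning~\cite{angeli}.

We work with the system class of~\cite{zaker}.

\begin{definition}\label{def:sys}
A continuous-time input-affine polynomial system is
\begin{equation}\label{eq:sys}
\Omega\!:\ \dot x=AF(x)+Bu,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, constant matrices $A\in\R^{n\times N}$ and $B\in\R^{n\times m}$, and a vector $F(x)\in\R^N$ of monomials satisfying $F(0)=0$.
\end{definition}

The designer knows neither $A$ nor $B$, but knows the dictionary $F$, which may list monomials absent from the true dynamics. Each monomial is divisible by a coordinate of $x$, so we can fix a polynomial matrix $\aleph(x)\in\R^{N\times n}$ with
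\begin{equation}\label{eq:aleph}
F(x)=\aleph(x)x.
\end{equation}
A controller $u=\K(x)x+v$, with external input $v$, produces the closed loop
\begin{equation}\label{eq:cl}
\dot x=f(x,v):=AF(x)+B\K(x)x+Bv.
\end{equation}
The next two definitions give the desired property and its certificate~\cite{angeli,zaker}.

\begin{definition}\label{def:iss}
System~\eqref{eq:cl} is $\delta$-ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two solutions $x,\tilde x$, driven by measurable and locally essentially bounded inputs $v,\tilde v$, exist for all $t\ge0$ and satisfy
\[
|x(t)-\tilde x(t)|\le\beta(|x(0)-\tilde x(0)|,t)+\gamma(|v-\tilde v|_\infty).
\]
The same requirement, restricted to $v=\tilde v$, is incremental global asymptotic stability ($\delta$-GAS).
\end{definition}

\begin{definition}\label{def:lyap}
A smooth function $\V(x,\tilde x)$ is a $\delta$-ISS Lyapunov function for~\eqref{eq:cl}, with constants $\underline\alpha,\overline\alpha,\epsilon>0$ and $\rho\ge0$, if for all $x,\tilde x\in\R^n$ and $v,\tilde v\in\R^m$,
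\begin{subequations}
\begin{gather}
\underline\alpha|x-\tilde x|^2\le\V\le\overline\alpha|x-\tilde x|^2,\label{eq:L1}\\
\LV\le-\epsilon\V+\rho|v-\tilde v|^2,\label{eq:L2}
\end{gather}
\end{subequations}
where $\LV:=\partial_x\V\,f(x,v)+\partial_{\tilde x}\V\,f(\tilde x,\tilde v)$.
\end{definition}

Inequality~\eqref{eq:L2} involves the unknown matrices through $f$, which leads to the following problem.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\begin{problem}\label{prob}
Give conditions on the samples of a single noise-free trajectory of $\Omega$ under which a gain $\K(x)$ and a $\delta$-ISS Lyapunov function for~\eqref{eq:cl} can be written down without knowing $A$ or $B$.
\end{problem}
\end{minipage}}

\section{Data-Driven Framework}\label{sec:3}
Sample one trajectory of $\Omega$ at the times $t_k=t_0+k\tau$, for $k=0,\dots,T-1$, and form
\begin{align*}
\Ud&=[\,u(t_0)\ \ \cdots\ \ u(t_{T-1})\,],\\
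\Jd&=[\,F(x(t_0))\ \ \cdots\ \ F(x(t_{T-1}))\,],\\
\Xd&=[\,\dot x(t_0)\ \ \cdots\ \ \dot x(t_{T-1})\,].
\end{align*}
As in~\cite{zaker}, the samples are exact. Writing~\eqref{eq:sys} at each sampling time gives the data equation
\begin{equation}\label{eq:data}
\Xd=A\Jd+B\Ud.
\end{equation}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Consider $\Omega$ with noise-free data~\eqref{eq:data}. Suppose that a polynomial matrix $\Y(x)\in\R^{T\times n}$, constant matrices $\Sigma,P\in\R^{n\times n}$ with $P\succ0$, and numbers $\epsilon,\vartheta>0$ satisfy, for all $x\in\R^n$,
\begin{subequations}\label{eq:con}
\begin{align}
\Jd\Y(x)&=\aleph(x)P^{-1},\label{eq:con-a}\\
\Xd\Y(x)&=\Sigma,\label{eq:con-b}\\
\Sigma+\Sigma^\top+\vartheta I_n&\preceq-\epsilon P^{-1}.\label{eq:con-c}
\end{align}
\end{subequations}
Set $\K(x)=\Ud\Y(x)P$. Then $\V(x,\tilde x)=(x-\tilde x)^\top P(x-\tilde x)$ is a $\delta$-ISS Lyapunov function for~\eqref{eq:cl}, with rate $\epsilon$ and
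\[
\underline\alpha=\lambda_{\min}(P),\quad\overline\alpha=\lambda_{\max}(P),\quad\rho=\|B\|^2/\vartheta.
\]
The closed loop is $\delta$-ISS, and hence $\delta$-GAS when $v=\tilde v$.
\end{theorem}

\begin{proof}
Multiply~\eqref{eq:data} on the right by $\Y(x)Px$. By \eqref{eq:con-a}, \eqref{eq:con-b}, and \eqref{eq:aleph}, the result is
\begin{equation}\label{eq:key}
\Sigma Px=AF(x)+B\K(x)x\qquad\text{for all }x\in\R^n.
\end{equation}
Thus the closed loop is linear: $f(x,v)=\Sigma Px+Bv$.

Put $z=P(x-\tilde x)$ and $w=B(v-\tilde v)$, so that $\V=z^\top P^{-1}z$ and $\LV=2z^\top(\Sigma z+w)$. By~\eqref{eq:con-c},
\begin{equation}\label{eq:square}
\LV+\epsilon\V\le2z^\top w-\vartheta|z|^2=\frac{|w|^2-|w-\vartheta z|^2}{\vartheta}.
\end{equation}
Since $|w|\le\|B\|\,|v-\tilde v|$, this proves~\eqref{eq:L2}. The bounds~\eqref{eq:L1} are the eigenvalue bounds for $P$, so $\V$ is a $\delta$-ISS Lyapunov function.

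Finally, solutions of the linear closed loop exist for all $t\ge0$. Along any two of them, \eqref{eq:L2} gives $\frac{d}{dt}(e^{\epsilon t}\V)\le\rho e^{\epsilon t}|v(t)-\tilde v(t)|^2$ almost everywhere. Integrating and using~\eqref{eq:L1}, we get
\[
\underline\alpha|x(t)-\tilde x(t)|^2\le\overline\alpha e^{-\epsilon t}|x(0)-\tilde x(0)|^2+\frac{\rho}{\epsilon}|v-\tilde v|_\infty^2.
\]
Hence Definition~\ref{def:iss} holds with $\beta(r,t)=\sqrt{\overline\alpha/\underline\alpha}\,e^{-\epsilon t/2}r$ and $\gamma(r)=cr$, for any $c>0$ with $c^2\ge\rho/(\epsilon\underline\alpha)$.
\end{proof}

Conditions~\eqref{eq:con} are (12a), (12c), and (12e) in~\cite{zaker}. The theorem there has the same conclusion and additional hypotheses, which we now list.

\begin{corollary}[{\cite[Theorem~3.5]{zaker}}]\label{cor:original}
In addition to the hypotheses of Theorem~\ref{thm:main}, let $\Jt$ and $\Xt$ be the noise-free data of a second trajectory, with the same input and a different initial state. Suppose that $\Jd$ and $\Jt$ have full row rank and that, for all $\tilde x\in\R^n$,
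\begin{equation}\label{eq:extra}
\Jt\Y(\tilde x)=\aleph(\tilde x)P^{-1},\qquad\Xt\Y(\tilde x)=\Sigma.
\end{equation}
Then all conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Discard the additional hypotheses and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:reading}
The notation of~\cite{zaker} also allows one to read $\Y(\tilde x)$ in~\eqref{eq:extra} as a separate polynomial matrix $\tilde\Y(\tilde x)$, with the second solution driven by $\tilde u=\Ud\tilde\Y(\tilde x)P\tilde x+\tilde v$. The proof covers this reading too. Multiplying $\Xt=A\Jt+B\Ud$ by $\tilde\Y(\tilde x)P\tilde x$ shows that this controller also gives $\dot{\tilde x}=\Sigma P\tilde x+B\tilde v$, and the argument after~\eqref{eq:key} uses nothing else about the controller.
\end{remark}

\begin{remark}
The saving comes from using~\eqref{eq:con-b} first, before two states are compared. The proof in~\cite{zaker} introduces auxiliary matrices $G(x)$ and $G(\tilde x)$, proves a state-dependent representation for each data set \cite[Lemma~3.2]{zaker}, identifies $G$ with $\Y P$, and substitutes both representations into the Lie derivative. Only then does it use the constancy of $\Sigma$. Identity~\eqref{eq:key} makes those steps unnecessary, because $\tilde x$ is just another point at which it holds. The square in~\eqref{eq:square} does the work of the Cauchy--Schwarz and Young inequalities in~\cite{zaker}.
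\end{remark}

\begin{remark}
Although no rank hypothesis is invoked, the data must still be rich enough for~\eqref{eq:con} to be feasible. Indeed, \eqref{eq:con-a} gives $F(x)=\Jd\Y(x)Px$ for all $x$. If the monomials in $F$ are distinct, the values of $F$ span $\R^N$, so full row rank of $\Jd$ is a consequence of~\eqref{eq:con-a}.
\end{remark}

\begin{remark}
To apply Theorem~\ref{thm:main}, fix $\epsilon$, $\vartheta$, and the degree of $\Y$, and use the variable $\Theta=P^{-1}\succ0$ as in~\cite{zaker}. Matching coefficients turns \eqref{eq:con-a} and \eqref{eq:con-b} into linear equations, while \eqref{eq:con-c} is a constant $n\times n$ linear matrix inequality. Any solution of this semidefinite program provides $\K$ and $\V$ without knowledge of $A$ or $B$, as Problem~\ref{prob} requires.
\end{remark}

\section{Case Studies}\label{sec:4}
The following two computations illustrate the result and play no part in its proof.

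\textbf{Rigid spacecraft.} Identity~\eqref{eq:key} can be seen in the numerical design reported in \cite[Section~IV]{zaker}, for the plant
\begin{align*}
200\,\dot x_1&=-100x_2x_3+u_1,\\
200\,\dot x_2&=100x_1x_3+u_2,\\
300\,\dot x_3&=u_3.
\end{align*}
The reported controller has the term $100x_2x_3$ in $u_1$ and the term $-100x_1x_3$ in $u_2$, and its other quadratic coefficients are below $10^{-8}$ in magnitude. It therefore cancels the nonlinearity up to numerical error. Dividing its linear gains by the moments of inertia gives
\[
\begin{bmatrix}
-1.517&0.244&0.134\\
0.001&-3.457&-0.047\\
0.057&-0.009&-1.893
\end{bmatrix},
\]
which agrees, to the digits shown, with the product $\Sigma P$ of the reported matrices.

\textbf{A scalar system.} When the same $\Y$ must serve both experiments, the omitted conditions~\eqref{eq:extra} can make a feasible design infeasible. Take $\dot x=x^2+u$, with $F(x)=[x\ \ x^2]^\top$ and $\aleph(x)=[1\ \ x]^\top$. Under $u\equiv1$, sample the solution $x(t)=\tan(t-\pi/4)$ at $t=0,\pi/4,\pi/2$. Then $\Ud=[1\ \ 1\ \ 1]$ and
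\[
\Jd=\begin{bmatrix}-1&0&1\\1&0&1\end{bmatrix},\qquad\Xd=[2\ \ 1\ \ 2].
\]
With $\sigma=\Sigma P$, the unique solution of \eqref{eq:con-a} and \eqref{eq:con-b} is
\[
\Y(x)P=\Big[\tfrac{x-1}{2}\quad\sigma-2x\quad\tfrac{x+1}{2}\Big]^\top.
\]
The choice $P=\epsilon=\vartheta=1$ and $\Sigma=-1$ satisfies~\eqref{eq:con-c}, so Theorem~\ref{thm:main} certifies the controller $u=-x-x^2+v$ with $\rho=1$. Here~\eqref{eq:square} is an equality, and taking $z=w\neq0$ shows that no smaller $\rho$ works for this $\V$ and $\epsilon$.

Now take any solution on $[0,\pi/2]$ under the same input. It is strictly increasing, so its samples satisfy $a_1<a_2<a_3$, and $\Jt$ has full row rank. Put $d=(a_3-a_1)/2>0$. If~\eqref{eq:extra} held along with~\eqref{eq:con}, for some $P$ and $\Sigma$, matching coefficients in $\Jt\Y(x)P=[1\ \ x]^\top$ would give
\[
d+\sigma a_2=1,\quad a_1+a_3=4a_2,\quad d(a_1+a_3)+\sigma a_2^2=0.
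\]
Substituting the first two equations into the third yields $a_2(3d+1)=0$. Hence $a_2=0$, $d=1$, and $a_1=-1=x(0)$. For these data, therefore, no second trajectory from a different initial state satisfies~\eqref{eq:extra} with the same $\Y$. This obstruction does not concern the two-matrix reading in Remark~\ref{rem:reading}.

\section{Conclusion}\label{sec:5}
The equality conditions in the $\delta$-ISS theorem of~\cite{zaker} force the closed loop to be linear. Using this fact first reduces the Lyapunov argument to one multiplication and one completed square, preserves every constant, and removes the second experiment. Like the original result, the argument relies on exact data. With measurement noise, \eqref{eq:key} acquires a state-dependent error term that would require a separate analysis.

\begin{thebibliography}{99}

\bibitem{stan}
G.-B. Stan and R. Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~2, pp.~256--270, 2007.

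\bibitem{pola}
G. Pola, A. Girard, and P. Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, no.~10, pp.~2508--2516, 2008.

\bibitem{angeli}
D. Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~3, pp.~410--421, 2002.

\bibitem{zaker}
M. Zaker, D. Angeli, and A. Lavaei, ``Certified learning of incremental ISS controllers for unknown nonlinear polynomial dynamics,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025. Numbering follows arXiv:2412.03901.

\bibitem{formulas}
C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{guo}
M. Guo, C. De Persis, and P. Tesi, ``Data-driven stabilization of nonlinear polynomial systems with noisy data,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, pp.~4210--4217, 2022.

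\bibitem{cancel}
C. De Persis, M. Rotulo, and P. Tesi, ``Learning controllers from data via approximate nonlinearity cancellation,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, pp.~6082--6097, 2023. Numbering follows arXiv:2201.10232.

\bibitem{boyd}
S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{hu}
Z. Hu, C. De Persis, and P. Tesi, ``Enforcing contraction via data,'' arXiv:2401.07819, 2024.

\bibitem{liu}
Y. Liu and M. Guo, ``Data-driven nonlinear output regulation via data-enforced incremental passivity,'' arXiv:2506.06079, 2025.

\bibitem{sangeerth}
P. Sangeerth, P. Ghosh, and P. Jagtap, ``Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets,'' arXiv:2611.13556, 2026.

\end{thebibliography}

\end{document}
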